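\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Scale-Invariant Difference-in-Differences\\ with Stochastic Time Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The changes-in-changes method and its continuous-treatment version assume that time acts on the outcome through an increasing function. This paper asks what else could be assumed. We let the time trend be any Markov kernel that is common to all groups and preserves continuous, full-support distributions. We consider all classes of such trends that are closed under rescaling of the outcome and under composition. The data are two cross-sections with a bounded outcome and a continuous treatment whose cdfs cross. Under overlap and Lipschitz conditions, the average effect on the treated can be estimated uniformly consistently if and only if the class lies in one of four families: increasing functions, random floors, random ceilings or independent redraws. This classification assumes no monotonicity, continuity or invertibility of the kernels. If the class contains a weakly continuous kernel with continuous, full-support transitions, other than a redraw, the effect is not even identified. If shocks may enter either period, only increasing functions permit uniformly consistent estimation. The results also hold with a binary treatment.

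\medskip\noindent
\textbf{Keywords:} identification, repeated cross-sections, changes-in-changes, rank invariance, Markov kernels, continuous treatment.
\end{abstract}

\section{Introduction}

A difference-in-differences (DID) analysis learns the effect of time from a control group and transfers it to other groups. When theory does not say whether the outcome should be measured in levels, logs or ranks, one would like this transfer to be valid on every scale. Athey and Imbens (2006) achieve this by letting time act through an unknown increasing function. D'Haultf\oe uille, Hoderlein and Sasaki (2023, DHS hereafter) carry the idea over to continuous treatments. Their control group is located where the cumulative distribution functions (cdfs) of the treatment in two periods cross, and they call the restriction on time rank invariance.

\medskip
Rank invariance excludes many ordinary effects of time. It implies that, absent a change in treatment, a random member of one group outranks a random member of another with the same probability at all dates. Groups therefore cannot become more alike. Yet they do when idiosyncratic shocks accumulate, when a survey becomes noisier, or when workers receive offers from a common market. Independent additive shocks can be handled on a known scale (Bonhomme and Sauder, 2011). The question is which shocks can be handled without choosing a scale.

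\medskip
In this paper, we answer this question for time trends given by a Markov kernel common to all groups. A model is then a class of kernels. We keep two properties of the class of increasing functions: it is unchanged when the outcome is rescaled, and two admissible trends in succession form an admissible trend. Apart from preserving continuous, full-support distributions, the kernels are arbitrary. The class need not contain any deterministic trend, and it may have strong testable implications.

\medskip
Our main result is that there are only four possibilities. Under overlap and smoothness conditions, the treatment effect of DHS can be estimated uniformly consistently if and only if all trends in the class have the same one of the forms
\[
y\mapsto g(y),\qquad y\mapsto\max(y,Z),\qquad y\mapsto\min(y,Z),\qquad y\mapsto Z,
\]
where $g$ is increasing and $Z$ is an independent shock with unknown distribution. For every other class, the minimax risk stays above a positive constant at all sample sizes. Our second result concerns smooth, full-support noise, such as a Gaussian shock of any positive variance. Once a class with the two properties contains such a trend, identification itself fails.

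\medskip
We then consider three extensions. If shocks may enter either period, the last three families drop out, so that rank invariance is necessary as well as sufficient for uniformly consistent estimation. The same conclusions hold in the usual two-group design. Finally, closure under composition is essential: one centered Gaussian shock on an unknown scale is identified, whereas two successive shocks on unrelated scales are not.

\medskip
Section 2 presents the model and the main results. Section 3 contains the extensions and Section 4 the estimators. Section 5 concludes. The remaining proofs are in the appendix.

\section{Model and Main Results}

\subsection{Assumptions}

There are two periods. In period $t$ we observe a treatment $X_t$ and the outcome $Y_t=Y_t(X_t)$, where potential outcomes take values in $\cY=(0,1)$. Let $V_t=F_{X_t}(X_t)$, and let $P_t(x,v)$ be the distribution of $Y_t(x)$ given $V_t=v$.

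\medskip
Let $\cP$ be the set of distributions on $\cY$ with a continuous, strictly increasing cdf. For a finite signed measure $\sigma$, we write $F_\sigma$ for its cdf, $\|\sigma\|$ for its total variation norm, and $\|\sigma\|_\infty=\sup_z|F_\sigma(z)|$. For a Markov kernel $K$ on $\cY$, we let $\rho K=\int K(y,\cdot)\rho(dy)$.

\begin{definition}
A trend is a Markov kernel $K$ such that $\rho K\in\cP$ for all $\rho\in\cP$. Two trends that act identically on $\cP$ are regarded as equal.
\end{definition}

Products are read from left to right, so $KK'$ means $K$ followed by $K'$. Functions are treated as deterministic kernels: $\rho h$ is the distribution of $h(Y)$ when $Y\sim\rho$. We denote by $\cH$ the set of increasing bijections of $\cY$. For $h\in\cH$, the trend $K^h=hKh^{-1}$ is $K$ operating on the scale $h(y)$. The researcher specifies a nonempty class $\cK$ of trends.

\begin{assumption}[common stochastic trend]\label{a:trend}
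There is $K\in\cK$ such that, for all $(x,v)$, $P_1(x,v)\in\cP$ and $P_2(x,v)=P_1(x,v)K$.
\end{assumption}

Within each rank group, $Y_2(x)$ is thus distributed as a function of $Y_1(x)$ and of an independent shock whose distribution is the same in all groups. Selection into treatment and the heterogeneity of treatment effects are unrestricted. With $\cK=\cH$ we recover Assumptions 1 and 2 of DHS for outcomes in $\cP$. As in their paper, the restriction bears on cross-sectional distributions, so $K$ need not describe the actual path of any individual.

\begin{assumption}[class of trends]\label{a:class}
(i) If $K\in\cK$ and $h\in\cH$, then $K^h\in\cK$. (ii) If $K,K'\in\cK$, then $KK'\in\cK$.
\end{assumption}

Part (i) says that the model holds for the outcome if and only if it holds for every increasing transformation of it. Part (ii) holds if the same model applies whatever the time between two surveys, and the trend in one subperiod does not restrict the trend in the next. We return to it in Section \ref{s:closure}.

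\begin{assumption}[crossing point]\label{a:cross}
$F_{X_1}$ and $F_{X_2}$ are increasing bijections from a common open interval onto $(0,1)$, and $F_{X_1}(x^*)=F_{X_2}(x^*)=v^*$ for some $x^*$ in this interval.
\end{assumption}

Let $q=F_{X_1}^{-1}\circ F_{X_2}$. We fix a point $x_0$ with $q(x_0)\ne x_0$ and let $v_0=F_{X_2}(x_0)$. The parameter of interest is that of DHS,
\[
\Delta=E\left[Y_2(q(x_0))-Y_2(x_0)\mid X_2=x_0\right].
\]
Let $P_t(v)=P_t(F_{X_t}^{-1}(v),v)$ be the observed distribution of $Y_t$ given $V_t=v$. The constants $M>0$ and $C>1$ below are fixed but arbitrary.

\begin{assumption}[smoothness and overlap]\label{a:reg}
For $t=1,2$ and all $v,v'$, $\|P_t(v)-P_t(v')\|\le M|v-v'|$. Moreover, $P_1(v_0)\le C\,P_1(v^*)$ as measures.
\end{assumption}

The overlap condition ensures that the control group is exposed to the trend at all outcome values that matter for the group of interest. The negative results below are therefore not caused by extrapolation outside the support.

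\medskip
We observe two independent i.i.d.\ samples of size $n$, one from each period. The distributions of the treatment are held fixed and treated as known. The minimax risk is
\[
r_n(\cK)=\inf_{\widehat\Delta}\ \sup\ E|\widehat\Delta-\Delta|,
\]
where the infimum is over all estimators and the supremum is over all data generating processes (DGPs) satisfying Assumptions \ref{a:trend} and \ref{a:reg}.

\subsection{Examples}\label{s:examples}

Let $\mu=P_1(v^*)$, $\gamma=P_2(v^*)$ and $\nu=P_1(v_0)$. Units of rank $v^*$ receive the same treatment in both periods, so $\gamma=\mu K$. The distribution of $Y_2(q(x_0))$ given $X_2=x_0$ is $\nu K$. The problem is thus to recover $\nu K$ from $(\mu,\gamma,\nu)$. Each of the following families satisfies Assumption \ref{a:class} and solves this problem.

\subsubsection{Rank-Invariant Trends}

If $K\in\cH$, we obtain the changes-in-changes formula
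\begin{equation}\label{e:cic}
F_{\nu K}=F_\nu\circ F_\mu^{-1}\circ F_\gamma.
\end{equation}

\subsubsection{Floors and Ceilings}

A \emph{floor} is a trend of the form $y\mapsto\max(y,Z)$, where the distribution of $Z\in[0,1)$ does not depend on $y$. An example is a job ladder in which workers accept any offer above their wage, with $Z=0$ if no offer arrives. Since $F_{\rho K}=F_ZF_\rho$,
\begin{equation}\label{e:floor}
F_{\nu K}=F_\nu F_\gamma/F_\mu.
\end{equation}
A \emph{ceiling} is a trend of the form $y\mapsto\min(y,Z)$ with $Z\in(0,1]$. An example is a duration that becomes exposed to a new, independent competing risk. Then
\begin{equation}\label{e:ceil}
1-F_{\nu K}=(1-F_\nu)(1-F_\gamma)/(1-F_\mu).
\end{equation}

\subsubsection{Redraws}

A \emph{redraw} is a trend of the form $y\mapsto Z$, so that $\nu K=\gamma$. This case is degenerate: time erases all differences between groups, and $\Delta=0$.

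\subsection{Main Results}

\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a:class} and \ref{a:cross} hold.
\begin{enumerate}
\item[(i)] If $\cK$ consists only of rank-invariant trends, only of floors, only of ceilings or only of redraws, then $r_n(\cK)=O(n^{-1/3})$.
\item[(ii)] In every other case, $\inf_n r_n(\cK)>0$.
\end{enumerate}
\end{theorem}

The rate in (i) reflects the Lipschitz condition in Assumption \ref{a:reg}. The lower bound in (ii) depends on $\cK$, $M$, $C$ and the design, but not on $n$.

\medskip
It is easy to see that $\cH$ cannot be enlarged, since it already fits every pair $(\mu,\gamma)$. The content of the theorem is that it cannot be replaced either, except in three ways. In particular, no trend outside the four families belongs to any class that satisfies Assumption \ref{a:class} and permits uniformly consistent estimation, however small that class is.

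\medskip
The idea of the proof is as follows. Suppose that the control group starts below a level $w$. A rescaling above $w$ leaves its initial distribution unchanged, and can give any shape to the mass that ends above $w$. This shape is therefore uninformative about how the trend has mixed the subgroups. Now let a second trend act on that mass, on a scale of our choice. For estimation to be possible, the resulting mixing must not depend on this choice. If the size of an overshoot above $w$ depends on the starting point, we show that this forces all trends to be increasing functions. If it never does, in either direction, we show that every trend acts on cdfs by a pointwise affine map. An argument based on stationary distributions then leaves only floors, ceilings and redraws.

\medskip
Theorem \ref{t:main} concerns uniform consistency. For the usual kinds of noise, the failure is exact.

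\begin{theorem}\label{t:exact}
Suppose that Assumptions \ref{a:class} and \ref{a:cross} hold. Suppose that $\cK$ contains a trend $K$, other than a redraw, such that $y\mapsto K(y,\cdot)$ is weakly continuous and $K(y,\cdot)\in\cP$ for all $y$. Then there are two DGPs satisfying Assumptions \ref{a:trend} and \ref{a:reg} with the same distribution of the data and different values of $\Delta$. In both, the trend has the form $K^hK^{h'}$ with $h,h'\in\cH$.
\end{theorem}

The theorem applies, for instance, if $K$ adds a Gaussian shock to the logit of the outcome. We do not know whether identification fails exactly for every class in Theorem \ref{t:main}-(ii).

\subsection{Relationship to other Approaches}

\subsubsection{Comparison with Changes-in-Changes Models}

Athey and Imbens (2006) and DHS show that a deterministic monotone trend is sufficient for identification. Later work retains such a trend, including Torous, Gunsilius and Rigollet (2024) for vector outcomes and Chen (2026) for continuous treatments in panels. Our results address necessity, for scalar outcomes in repeated cross-sections.

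\medskip
Assumption \ref{a:cross} allows several crossing points, but we do not assume that the corresponding control groups have different outcome distributions. Such an assumption, or panel data, would bring information that our negative results do not cover.

\subsubsection{Comparison with Other Scale-Invariant Methods}

The closest earlier characterization that we know of is due to Roth and Sant'Anna (2023). They show that parallel trends in means holds on every scale if and only if the cdfs follow parallel trends. They thus fix the identifying assumption and characterize the distributions for which it is invariant. We let the assumption vary over all classes of kernels satisfying Assumption \ref{a:class}. Their condition is not generated by such a class, since adding a fixed nonzero signed measure does not map every distribution to a distribution.

\medskip
Formulas \eqref{e:floor} and \eqref{e:ceil} are not new. They are parallel trends in a transformation of the cdf, as in Fern\'andez-Val, Meier, van Vuuren and Vella (2026), with the transformations $\log p$ and $\log(1-p)$. The second amounts to parallel trends in hazard rates (Deaner and Ku, 2024). Our contribution is to show that the list is complete. Maxima and minima also appear in the theory of deterministic order-invariant functions (Marichal, 2002), which we do not use. The last step of our lower bound is Le Cam's two-point method (see Tsybakov, 2009).

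\section{Extensions}

\subsection{Shocks in Both Periods}

DHS write $Y_t(x)=g_t(U_t(x))$, where $U_t(x)$ is stationary within rank groups. A symmetric way to add shocks is to replace each $g_t$ by a kernel. Either period may then be the noisier one, as with measurement error that changes over time.

\begin{theorem}\label{t:both}
Suppose that Assumptions \ref{a:class} and \ref{a:cross} hold. Replace Assumption \ref{a:trend} by the condition $P_t(x,v)=P(x,v)K_t$ for $t=1,2$, where $P(x,v)\in\cP$ and each $K_t$ is the identity or belongs to $\cK$. Then the minimax risk tends to zero if and only if $\cK\subset\cH$.
\end{theorem}

\subsection{Binary Treatment}

Consider the two-group design of Athey and Imbens (2006), with four independent samples of size $n$. The control group has outcome distributions $\mu\in\cP$ and $\mu K$. The untreated outcomes of the treated group have distributions $\nu\in\cP$ and $\nu K$, with $\nu\le C\mu$. The parameter is the average effect on the treated.

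\medskip
Theorems \ref{t:main}--\ref{t:both} hold in this design, with $n^{-1/2}$ in place of $n^{-1/3}$. For the upper bound, use the ordinary empirical cdfs in Section \ref{s:est}. For the negative results, take the ranks $v^*$ and $v_0$ of the DGPs built in the appendix as the two groups.

\subsection{The Role of the Two Closure Properties}\label{s:closure}

Neither part of Assumption \ref{a:class} can be dropped from Theorem \ref{t:exact}. Additive Gaussian shocks on a fixed scale satisfy part (ii). Their mean and variance are identified by the ratio of the characteristic functions of $\gamma$ and $\mu$ near zero. The next result gives an identified class satisfying part (i) only.

\begin{theorem}\label{t:one}
Let $\eps$ have a known, continuous, strictly increasing cdf $\Lambda$ on $\R$, symmetric about zero. Consider the trends $y\mapsto h^{-1}(h(y)+\eps)$, where $h$ is an unknown increasing bijection from $\cY$ to $\R$. If two such trends agree at one $\mu\in\cP$, they are equal.
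\end{theorem}

Part (ii) is also needed in Theorem \ref{t:main}. Consider the trends that leave the outcome unchanged with probability $1/2$ and redraw it otherwise. They form a scale-invariant class, and $\nu K=\gamma+(\nu-\mu)/2$ can be estimated uniformly consistently.

\section{Estimation}\label{s:est}

We now prove Theorem \ref{t:main}-(i). Estimate the cdf of $P_t(v)$ by the empirical cdf of the period-$t$ outcomes with $|V_t-v|\le n^{-1/3}$, or by an arbitrary cdf if there are none. Let $e_n$ be the largest sup-norm error over $t\in\{1,2\}$ and $v\in\{v^*,v_0\}$. The bias is at most $Mn^{-1/3}$, and the number of observations used is binomial with mean of order $n^{2/3}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $E(e_n)=O(n^{-1/3})$ uniformly over the model.

\medskip
For rank-invariant trends, plug these estimators into \eqref{e:cic}. Since $F_\mu$ is continuous, $|F_\mu(\widehat F_\mu^{-1}(p))-p|\le e_n$ for all $p$. By overlap, $F_\nu\circ F_\mu^{-1}$ is $C$-Lipschitz. The error on $F_{\nu K}$ is thus at most $(1+2C)e_n$.

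\medskip
For floors, let $a=F_\gamma/F_\mu\in[0,1]$ and $\widehat a=\min(\widehat F_\gamma/\widehat F_\mu,1)$, with $\widehat a=1$ where $\widehat F_\mu=0$. Then
\[
F_\mu|\widehat a-a|\le e_n+|\widehat F_\gamma-a\widehat F_\mu|\le3e_n.
\]
Since $F_\nu\le CF_\mu$, the estimator $\widehat a\widehat F_\nu$ has error at most $(1+3C)e_n$. Ceilings are handled in the same way with survival functions. For redraws we use $\widehat F_\gamma$.

\medskip
In each case, $\widehat\Delta=\int_0^1(\widehat F_{P_2(v_0)}-\widehat F_{\nu K})(y)dy$ satisfies $|\widehat\Delta-\Delta|\le(2+3C)e_n$, which proves the claim.

\section{Conclusion}

We have classified the stochastic time trends that a scale-invariant DID analysis can accommodate, when the class of trends is closed under composition and uniformly consistent estimation is required. Besides rank invariance, the only options are floors, ceilings and redraws, and these disappear if shocks may enter either period. A researcher who wants to allow other shocks must bring something from outside this framework. Possibilities include a known scale, restrictions linking successive trends, or control groups known to differ from one another.

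\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Athey, S. and G. W. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.
\item Bonhomme, S. and U. Sauder (2011). Recovering distributions in difference-in-differences models: A comparison of selective and comprehensive schooling. \emph{Review of Economics and Statistics} 93, 479--494.
\item Chen, Z. (2026). Changes-in-changes with a continuous treatment. arXiv:2612.32154.
\item Deaner, B. and H. Ku (2024). Causal duration analysis with diff-in-diff. Working paper.
\item D'Haultf\oe uille, X., S. Hoderlein and Y. Sasaki (2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. \emph{Journal of Econometrics} 234, 664--690. arXiv:2104.14458.
\item Fern\'andez-Val, I., J. Meier, A. van Vuuren and F. Vella (2026). A simple distributional difference-in-differences estimator for univariate and bivariate outcomes. arXiv:2409.02311.
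\item Marichal, J.-L. (2002). On order invariant synthesizing functions. \emph{Journal of Mathematical Psychology} 46, 661--676.
\item Roth, J. and P. H. C. Sant'Anna (2023). When is parallel trends sensitive to functional form? \emph{Econometrica} 91, 737--747.
\item Torous, W., F. Gunsilius and P. Rigollet (2024). An optimal transport approach to estimating causal effects via nonlinear difference-in-differences. arXiv:2108.05858.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift} 29, 436--460.
\end{list}

\appendix
\bigskip
\begin{center}{\huge Appendix}\end{center}

\section{Proofs}

\subsection{Theorem \ref{t:main}-(ii)}

The proof consists of seven lemmas. Assumptions \ref{a:class} and \ref{a:cross} are maintained throughout. Let $\cA$ be the set of atomless distributions. Each $\rho\in\cA$ is bounded by twice an element of $\cP$, so trends map $\cA$ into $\cA$.

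\begin{lemma}[From trends to DGPs]\label{l:dgp}
There is $\kappa>0$ with the following property. Let $\mu\in\cP$, $\alpha\in\cA$ with $\alpha\le2\mu$, and $A,B\in\cK$. Put $\delta=\|\mu A-\mu B\|$ and $d=\|\alpha A-\alpha B\|_\infty$. Then there are two DGPs satisfying Assumptions \ref{a:trend} and \ref{a:reg}, whose trends are rescalings of $A$ and $B$, such that the distributions of $(X_1,Y_1)$ coincide, those of $(X_2,Y_2)$ differ by $\delta$ in total variation norm, and the values of $\Delta$ differ by at least $\kappa(d/2-\delta)$.
\end{lemma}

\begin{proof}
Rescale all objects by one $h\in\cH$ that is close to the indicator of $(z,1)$, where $z$ attains $d$. This preserves $d$ and $\delta$, and makes the means of $\alpha A$ and $\alpha B$ differ by at least $d/2$.

Since $q(x_0)\ne x_0$, there is a compact neighborhood $N$ of $v_0$ such that $F_{X_1}^{-1}(N)$ and $F_{X_2}^{-1}(N)$ are disjoint. In particular $v^*\notin N$. Let $\chi_1$ be continuous, equal to one on the first set and to zero on the second. Let $\chi_2$ be Lipschitz and supported in $N$, with $\chi_2(v_0)=1$. Both take values in $[0,1]$. Set
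\[
P_1(x,v)=\mu+\kappa\chi_1(x)\chi_2(v)(\alpha-\mu),\qquad P_2(x,v)=P_1(x,v)K,
\]
with $K=A$ or $K=B$. Because $|\alpha-\mu|\le\mu$, Assumptions \ref{a:trend} and \ref{a:reg} hold for a small $\kappa$ that depends only on $\chi_2$, $M$ and $C$. We have $P_2(v)=\mu K$ for all $v$, and $\Delta=\kappa\int y\,(\alpha K-\mu K)(dy)$. The claims follow.
\end{proof}

Call $\cK$ \emph{stable} if, for all $\mu,\alpha\in\cA$ with $\alpha\le2\mu$ and all sequences $A_m,B_m\in\cK$,
\[
\|\mu A_m-\mu B_m\|\to0\quad\Longrightarrow\quad\|\alpha A_m-\alpha B_m\|_\infty\to0.
\]
Suppose that this fails. Pass to a subsequence, and mix both $\mu$ and $\alpha$ with a fixed element of $\cP$, with weight $1/m$. Lemma \ref{l:dgp} then gives pairs of DGPs with $\delta_m\to0$ whose values of $\Delta$ differ by at least some $d_0>0$. The two-point bound yields $r_n(\cK)\ge d_0(1-n\delta_m)/2$ for all large $m$, and hence $r_n(\cK)\ge d_0/2$.

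\medskip
It thus suffices to show that a stable class lies in one of the four families. \emph{In the rest of this subsection, $\cK$ is stable.} We identify $\cY$ with $\R$ through an increasing bijection. The reflection $y\mapsto-y$ preserves stability and Assumption \ref{a:class}, so each argument below has a mirror image.

\medskip
For $\gamma\in\cA$ and a bounded measurable function $\ell$ on $(0,1)$, let $\ell\cdot\gamma$ be the measure with density $\ell\circ F_\gamma$ with respect to $\gamma$. Every distribution $\tau\le2\gamma$ has this form, with $0\le\ell\le2$. We then let $R[\tau,\gamma](p)=\int_0^p\ell$, so that $F_\tau=R[\tau,\gamma]\circ F_\gamma$. This function is $2$-Lipschitz and is unchanged by a common rescaling of $\tau$ and $\gamma$. Evaluating at $p=F_\gamma(z)$ gives
\begin{equation}\label{e:R}
\sup_p\left|R[\tau,\gamma](p)-R[\tau',\gamma'](p)\right|\le\|\tau-\tau'\|_\infty+2\|\gamma-\gamma'\|_\infty.
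\end{equation}

\begin{lemma}[Matching outside the initial support]\label{l:match}
Let $\mu,\alpha\in\cA$ with $\alpha\le2\mu$, and let $J$ be a closed interval, possibly unbounded, with $\mu(J)=1$. Let $A_m,B_m\in\cK$. Suppose that the restriction of $\mu A_m-\mu B_m$ to $J$ tends to zero in total variation, and that its mass on each component of $\R\setminus J$ tends to zero. Then $R[\alpha A_m,\mu A_m]-R[\alpha B_m,\mu B_m]\to0$ uniformly.
\end{lemma}

\begin{proof}
On each component of $\R\setminus J$, add atomless full-support measures of vanishing mass to the restrictions of $\mu A_m$ and $\mu B_m$, so that the two sums have equal mass. An increasing bijection of the component carries the second sum to the first. Extending by the identity on $J$ gives $g_m\in\cH$ with $\|\mu A_m-\mu B_mg_m\|\to0$.

The trend $g_m^{-1}B_mg_m$ belongs to $\cK$, and it acts on $\mu$ and $\alpha$ as $B_mg_m$ does. By stability, $\|\alpha A_m-\alpha B_mg_m\|_\infty\to0$. Now use \eqref{e:R}.
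\end{proof}

\begin{lemma}[Placing a distribution]\label{l:place}
Let $\beta,\lambda\in\cA$ and $F_\beta(w)=F_\lambda(w')$. There are $h_j\in\cH$ with $h_j(w)=w'$ such that $\|(\ell\cdot\beta)h_j-\ell\cdot\lambda\|\to0$ for every bounded $\ell$. On $(-\infty,w]$, the map $h_j$ depends on $\lambda$ only through its restriction to $(-\infty,w']$.
\end{lemma}

\begin{proof}
Mix $\beta$ with $\mathcal N(w,1)$ and $\lambda$ with $\mathcal N(w',1)$, with weight $1/j$, to obtain $\beta_j,\lambda_j\in\cP$. Let $h_j=F_{\lambda_j}^{-1}\circ F_{\beta_j}$. Then $(\ell\cdot\beta_j)h_j=\ell\cdot\lambda_j$. It remains to see that $\lambda\mapsto\ell\cdot\lambda$ is continuous on $\cA$ in total variation. This is clear for uniformly continuous $\ell$. The general case follows by approximation, since $\|\ell\cdot\lambda\|=\int_0^1|\ell|$.
\end{proof}

We say that $\rho$ lies below $w$ if $F_\rho(w)=1$, and above $w$ if $F_\rho(w)=0$. A trend $K$ has \emph{upward memory} if, for some $w$ and some $\alpha,\alpha'\in\cA$ below $w$, the restrictions of $\alpha K$ and $\alpha'K$ to $(w,\infty)$ are linearly independent. Downward memory is the mirror notion.

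\begin{lemma}[Structure of trends under memory]\label{l:block}
Suppose that some $K_1\in\cK$ has upward memory. Let $K\in\cK$, and let $O$ be the open set of points $z$ at which $F_{\rho K}(z)$ depends on $\rho\in\cA$. For each component $I$ of $O$, there are constants $c$ and $\theta\ne0$ and a homeomorphism $\pi:I\to\R$, increasing if $\theta>0$ and decreasing otherwise, such that
\begin{equation}\label{e:block}
F_{\rho K}(z)=c+\theta F_\rho(\pi(z))\qquad\text{for all }z\in I,\ \rho\in\cA.
\end{equation}
\end{lemma}

\begin{proof}
Take $w,\alpha,\alpha'$ as in the definition of memory for $K_1$. Let $\mu=(\alpha+\alpha')/2$, $\beta=\mu K_1$ and $b=F_\beta(w)$, and write $\alpha K_1=\ell\cdot\beta$. Then $b<1$, and $\ell$ is not almost everywhere (a.e.) constant on $(b,1)$. Let $k(y,z)=K(y,(-\infty,z])$.

\medskip\noindent
\emph{Step 1: a functional equation.} For a compactly supported $\rho\in\cA$ and large $m$, let
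\[
\lambda_m=b\,\mathcal U[-m-1,-m]+(1-b)\rho,\qquad R_m^\rho=R[(\ell\cdot\lambda_m)K,\lambda_mK],
\]
where $\mathcal U$ denotes the uniform distribution. Let $\rho'$ be another such distribution, with corresponding $\lambda_m'$. By Lemma \ref{l:place}, there is $h_m$ with $h_m(w)=-m$ that carries $(\beta,\ell\cdot\beta)$ to within $1/m$ of $(\lambda_m,\ell\cdot\lambda_m)$. There is a similar $h_m'$ for $\lambda_m'$, and we can take $h_m=h_m'$ on $J=(-\infty,w]$.

The restriction of $\lambda_mK-\lambda_m'K=(1-b)(\rho K-\rho'K)$ to $(-\infty,-m]$ tends to zero in total variation. Hence Lemma \ref{l:match} applies to $A_m=K_1K^{h_m}$ and $B_m=K_1K^{h_m'}$. With \eqref{e:R}, it gives $R_m^\rho-R_m^{\rho'}\to0$ uniformly.

By the Arzel\`a--Ascoli theorem, along a subsequence all the $R_m^\rho$ converge to one Lipschitz function $R$. The contributions of the ranks in $(0,b)$ to the cdfs of $\lambda_mK$ and $(\ell\cdot\lambda_m)K$ do not depend on $\rho$. By Helly's theorem, along a further subsequence they converge at every point to nondecreasing functions $G$ and $T$. Therefore, for all $z$ and $\rho$,
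\begin{equation}\label{e:fe}
T(z)+\int_b^1\ell(u)k(Q(u),z)\,du=R\left(G(z)+\int_b^1k(Q(u),z)\,du\right),
\end{equation}
where $Q(u)=F_\rho^{-1}((u-b)/(1-b))$.

\medskip\noindent
\emph{Step 2: $k(\cdot,z)$ has at most one step.} Fix $z$. Call $y$ regular if every neighborhood of $(y,k(y,z))$ contains uncountably many points of the graph of $k(\cdot,z)$. All but countably many $y$ are regular. An uncountable Borel set carries a compactly supported atomless distribution. By approximation, \eqref{e:fe} therefore holds for every nondecreasing step function $Q$ with regular values.

Take regular $y_1<y_2<y_3$ and let $k_i=k(y_i,z)$. Let $Q$ equal $y_1$, $y_2$ and $y_3$ on $(b,s)$, $(s,t)$ and $(t,1)$. The argument of $R$ in \eqref{e:fe} is then a constant plus $(k_1-k_2)s+(k_2-k_3)t$. If both coefficients were nonzero, differentiating in $s$ and in $t$ would give $\ell(s)=\ell(t)$ for a.e.\ $s<t$, which is excluded.

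So at each regular point, $k(\cdot,z)$ agrees either with all its regular values to the left or with all those to the right. For $z\in O$, there are thus $\pi(z)\in\R$ and $a(z)\ne c(z)$ such that
\begin{equation}\label{e:step}
F_{\rho K}(z)=a(z)F_\rho(\pi(z))+c(z)\left[1-F_\rho(\pi(z))\right]\qquad\text{for all }\rho\in\cA.
\end{equation}
The function $\pi$ is continuous on $O$. Indeed, take distributions carried by $(\pi(z)-\eps,\pi(z))$ and $(\pi(z),\pi(z)+\eps)$. The cdfs of their images differ at $z$, hence at all nearby $z'$, and this forces $|\pi(z')-\pi(z)|\le\eps$. It follows that $a$ and $c$ coincide locally with cdfs $F_{\rho K}$, for $\rho$ far to the left and far to the right. They are therefore continuous and nondecreasing on $I$.

\medskip\noindent
\emph{Step 3: $a$ and $c$ are constant on $I$.} For $z\in I$, define the nonconstant affine function
\[
\Gamma_z(s)=G(z)+a(z)(s-b)+c(z)(1-s).
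\]
Use \eqref{e:fe} with a two-valued $Q$ that jumps over $\pi(z)$ at $s$, and differentiate in $s$. This gives $R'(\Gamma_z(s))=\ell(s)$ for a.e.\ $s\in(b,1)$.

Suppose that $a+c$ is not constant on $I$. Being continuous, it fails to be locally constant at uncountably many points. Choose such a point $z$ at which $G$ is continuous, and $z_j\to z$ with $(a+c)(z_j)\ne(a+c)(z)$. Since $G$, $a$ and $c$ are nondecreasing, $\Gamma_{z_j}-\Gamma_z$ has no zero in $(b,1)$. It also tends to zero. We can thus write
\[
\phi_j(s):=\Gamma_z^{-1}(\Gamma_{z_j}(s))=s+\eps_j\xi_j(s),
\]
where $0\ne\eps_j\to0$ and $\xi_j$ is affine and nonnegative on $[b,1]$, with maximum one there. Along a subsequence, $\xi_j$ converges to an affine function $\xi$ that is positive on $(b,1)$.

We have $\ell(\phi_j(s))=\ell(s)$ for a.e.\ $s$ such that $s$ and $\phi_j(s)$ are in $(b,1)$. For smooth $\zeta$ with compact support in $(b,1)$ and large $j$, a change of variables gives $\int\ell\,[(\zeta\circ\phi_j)\phi_j'-\zeta]=0$. Dividing by $\eps_j$ and passing to the limit, we get $\int\ell\,(\xi\zeta)'=0$ for all such $\zeta$. So $\ell$ is a.e.\ constant on $(b,1)$, a contradiction. Hence $a+c$ is constant on $I$, and by monotonicity so are $a$ and $c$.

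\medskip
Now \eqref{e:step} gives \eqref{e:block} with $\theta=a-c$. For $\rho\in\cP$ the left-hand side is strictly increasing, so $\pi$ is strictly monotone in the stated direction. At each end of $I$, finite or not, the limit of $F_{\rho K}$ does not depend on $\rho$. The limits of $\pi$ are therefore infinite.
\end{proof}

\begin{lemma}[Memory implies rank invariance]\label{l:rank}
If some $K_1\in\cK$ has upward or downward memory, then $\cK\subset\cH$.
\end{lemma}

\begin{proof}
By reflection, we may assume upward memory. Apply Lemma \ref{l:block} to $K_1$ itself, and index the components of $O$ by $i$. The restriction of $\rho K_1$ to the $i$th component is $|\theta_i|\,\rho\pi_i^{-1}$. Its restriction to $\R\setminus O$ is a measure $\lambda_0$ that does not depend on $\rho$, because neither $F_{\rho K_1}$ on that set nor the masses of the components do. Thus
\[
\rho K_1=\lambda_0+\sum_i|\theta_i|\,\rho\pi_i^{-1}.
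\]
Redraws and the identity have no memory, so $O\ne\emptyset$ and $K_1$ is not the identity. If $O=\R$, then $K_1$ is a homeomorphism, and we let $w$ be a point that it moves. Otherwise we take any $w\notin O$. In both cases, as $\rho$ tends weakly to the point mass at $w$, $\rho K_1$ tends weakly to a distribution $\gamma_*$ with no atom at $w$.

Let $K\in\cK$, $J=[0,1]$, $\mu=\mathcal U[0,1]$ and $\alpha=\mathcal U[0,1/2]$. Put $h_m(y)=w+y/m$, $A_m=K_1^{h_m}$ and $B_m=KK_1^{h_m}$. Both $\mu A_mh_m$ and $\mu B_mh_m$ tend weakly to $\gamma_*$. So $\mu A_m$ and $\mu B_m$ give vanishing mass to $J$, and their masses below $J$ both tend to $F_{\gamma_*}(w)$. Hence Lemma \ref{l:match} applies.

For the constants $(c,\theta)$ of any component of $O$, equation \eqref{e:block} gives
\[
R[\tau K_1,\gamma K_1](c+\theta p)=c+\theta R[\tau,\gamma](p)\qquad\text{for }p\in(0,1).
\]
The conclusion of Lemma \ref{l:match} therefore implies $R[\alpha K,\mu K]=R[\alpha,\mu]$, and this function equals one at $p=1/2$. At a median $z$ of $\mu K$ we thus have $F_{\alpha K}(z)=1$ and $F_{\alpha'K}(z)=0$, where $\alpha'=\mathcal U[1/2,1]$. So the representation \eqref{e:block} of $K$ has a component with $\theta=1$. This component receives all the mass, and equals $\R$ by full support. Hence $K\in\cH$.
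\end{proof}

\begin{lemma}[Trends without memory]\label{l:affine}
Suppose that no trend in $\cK$ has upward or downward memory. Then for each $K\in\cK$ there are functions $a_K$ and $c_K$ such that
\begin{equation}\label{e:affine}
F_{\rho K}=a_KF_\rho+c_K(1-F_\rho)\qquad\text{for all }\rho\in\cA.
\end{equation}
\end{lemma}

\begin{proof}
Call $K$ \emph{left-sensitive} if $F_{\alpha K}(w)\ne F_{\alpha'K}(w)$ for some $w$ and some $\alpha,\alpha'\in\cA$ below $w$. Define right-sensitive by reflection. If $K$ is neither, splitting $\rho$ at $z$ gives \eqref{e:affine} at $z$. It thus suffices to derive a contradiction when $K$ is left-sensitive. Take $w,\alpha,\alpha'$ as in this definition.

\medskip\noindent
\emph{Step 1: above some level, $K$ has rank one.} Let $\beta=(\alpha K+\alpha'K)/2$ and $b=F_\beta(w)<1$. Above $w$, the measures $\alpha K$ and $\alpha'K$ are proportional and have different masses. Some affine combination of them therefore vanishes above $w$. Write it as $\ell\cdot\beta$, where $\ell$ is bounded, zero on $(b,1)$, and $\int\ell=1$.

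Say that $w'$ is crossed upward if $\rho_0K$ charges $(w',\infty)$ for some $\rho_0\in\cA$ below $w'$. The level $w$ is an example. Fix such $w'$ and $\rho_0$. By conditioning $\rho_0$ on a set of positive measure, we can make $K(y,(w',\infty))$ as close as we wish, in ratio, to a positive constant for $\rho_0$-a.e.\ $y$. Let $\rho\in\cA$ lie above $w'$, and put $\lambda=b\rho_0+(1-b)\rho$. Since $\int\ell=1$, the restriction of $(\ell\cdot\lambda)K$ to $(w',\infty)$ is then nonzero. It is proportional to that of $\rho_0K$, because $K$ has no memory.

Take $h_j$ from Lemma \ref{l:place}. Since $KK^{h_j}$ has no memory, $(\ell\cdot\beta)h_jK$ and $\beta h_jK$ are linearly dependent on $(w',\infty)$. So are their limits $(\ell\cdot\lambda)K$ and $\lambda K$. Hence $\rho K$ is proportional to $\rho_0K$ on $(w',\infty)$. The same holds for $\rho$ below $w'$, and so for all $\rho\in\cA$.

Let $w_0$ be the infimum of the levels crossed upward. On $(w_0,\infty)$, all the measures $\rho K$ are multiples of a single distribution $\lambda_0$, which is atomless and has full support in that interval. If $w_0=-\infty$, then $K$ is a redraw, and redraws are not left-sensitive. So $w_0$ is finite.

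\medskip\noindent
\emph{Step 2: the form of $K$ below $w_0$.} Every level $w'>w_0$ is crossed downward, since no $\rho K$ can lie above $w'$. By the mirror image of Step 1, $K$ is not right-sensitive. So $F_{\rho K}(z)$ takes a single value $c(z)$ for $\rho$ above $z$, and $c$ is continuous and nondecreasing. No level below $w_0$ is crossed upward. Using continuity at $w_0$, we get
\begin{equation}\label{e:low}
F_{\rho K}=c+(1-c)F_\rho\qquad\text{on }(-\infty,w_0].
\end{equation}
By full support, $\theta:=1-c(w_0)>0$.

\medskip\noindent
\emph{Step 3: contradiction.} Let $J=[0,1]$, $\mu=\mathcal U[0,1]$ and $\alpha=\mathcal U[0,1/2]$. Let $h_m\in\cH$ map $J$ onto $[w_0-1/m,w_0]$. Let $h_m'\in\cH$ map $J$ onto $[w_0,w_0+m]$ and carry $\mu$ to $\lambda_0$ conditioned on that interval. Put $A_m=K^{h_m}$ and $B_m=K^{h_m'}$.

For $\rho\in\{\mu,\alpha\}$, the masses of $\rho A_m$ and $\rho B_m$ below $J$ tend to $1-\theta$. On $J$, in total variation, $\rho A_m$ tends to $\theta\rho$ by \eqref{e:low}, whereas $\rho B_m$ tends to $\theta\mu$. The hypotheses of Lemma \ref{l:match} hold. But at $p=1-\theta/2$ we have $R[\alpha A_m,\mu A_m](p)\to1$ and $R[\alpha B_m,\mu B_m](p)\to1-\theta/2$, which contradicts that lemma.
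\end{proof}

\begin{lemma}[Affine trends]\label{l:last}
If every $K\in\cK$ satisfies \eqref{e:affine}, then $\cK$ consists only of floors, only of ceilings or only of redraws.
\end{lemma}

\begin{proof}
Taking $\rho$ far to the left or to the right shows that $a_K$ and $c_K$ are continuous and nondecreasing, with values in $[0,1]$, $a_K(+\infty)=1$ and $c_K(-\infty)=0$. Taking $\rho$ concentrated near a point shows that $\theta_K:=a_K-c_K\ge0$. Moreover, $\theta_{KK'}=\theta_K\theta_{K'}$. The trend $K$ is a floor if $c_K\equiv0$, a ceiling if $a_K\equiv1$, and a redraw if $\theta_K\equiv0$.

Suppose that $\cK$ consists neither only of floors nor only of ceilings. After rescaling, it contains $K'$ and $K''$ with $a_{K'}(0)<1$ and $c_{K''}(0)>0$. Then $A=K'K''$ satisfies
\[
\sup\theta_A\le\max\{a_{K'}(0),\,1-c_{K''}(0)\}<1.
\]
The function $c_A/(c_A+1-a_A)$ is therefore a continuous cdf, and its distribution $\mu$ satisfies $\mu A=\mu$. Let $z_0$ be a median of $\mu$, and let $\alpha$ be $\mu$ conditioned on $(-\infty,z_0]$.

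For any $K\in\cK$ we have $\mu AK=\mu K$, so stability gives $\alpha AK=\alpha K$. Subtracting the two equalities and evaluating the cdfs at $z_0$, we obtain $\theta_A(z_0)\theta_K(z_0)=\theta_K(z_0)$. Thus $\theta_K(z_0)=0$. This applies to every $K^h$, so $\theta_K\equiv0$.
\end{proof}

By Lemmas \ref{l:rank}--\ref{l:last}, a stable class lies in one of the four families. This proves Theorem \ref{t:main}-(ii). \qed

\subsection{Theorem \ref{t:exact}}

We again identify $\cY$ with $\R$ and write $k(y,z)=K(y,(-\infty,z])$. By P\'olya's theorem, $y\mapsto k(y,\cdot)$ is continuous in the sup norm. By Lemma \ref{l:dgp}, it suffices to find $\mu\in\cP$, a distribution $\alpha\le2\mu$ and two trends of the stated form that agree at $\mu$ but not at $\alpha$.

\medskip\noindent
\emph{Step 1: two limiting scales.} Choose $y_1<y_2$ and $s_0$ with $k(y_1,s_0)\ne k(y_2,s_0)$. For a bounded nondecreasing function $f$, let
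\[
G_i^f(z)=\int k(f(s),z)K(y_i,ds),\qquad G^f=\frac{G_1^f+G_2^f}{2},\qquad D(f)=\sup_z|G_1^f(z)-G^f(z)|.
\]
These objects are continuous in $f$ for the sup norm, and $G^f$ is continuous and strictly increasing. If $f$ equals $y_1$ on $(-\infty,s_0]$ and $y_2$ elsewhere, then
\[
G_1^f-G_2^f=[k(y_1,s_0)-k(y_2,s_0)]\,[k(y_1,\cdot)-k(y_2,\cdot)]\ne0.
\]
Adding small jumps, we obtain $f_0$ that jumps at both $y_1$ and $y_2$ and satisfies $D(f_0)>0$. Since $D(0)=0$, the continuous function $t\mapsto D(tf_0)$ fails to be locally constant at some $t_0\in(0,1]$. Choose $p_1<p_2$ such that, for $f=t_0f_0$,
\begin{equation}\label{e:trap}
G^f(f(y_i-))<p_i<G^f(f(y_i+)),\qquad i=1,2.
\end{equation}
These inequalities persist for $f=tf_0$ with $t$ near $t_0$. We thus have two functions $f$ that satisfy \eqref{e:trap} with the same $(p_1,p_2)$ and have different values of $D$.

\medskip\noindent
\emph{Step 2: an exact fit.} Fix one of these two functions. For small $\eta\in(0,1/4)$, let
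\[
h(s)=\eta s+\frac1{2\eta}\int_{s-\eta}^{s+\eta}f(u)\,du,\qquad A=KK^h,\qquad J_i=[y_i-\eta,y_i+\eta].
\]
Then $h\in\cH$. As $\eta\to0$, $h\to f$ at the continuity points of $f$, and $h(y_i\pm\eta)\to f(y_i\pm)$. Since $K(y_i,\cdot)$ is atomless, the extended continuous mapping theorem and weak continuity imply that
\begin{equation}\label{e:conv}
F_{\rho Ah}\to G_i^f\ \text{ uniformly, whenever $\eta\to0$ and $\rho$ tends weakly to the point mass at $y_i$.}
\end{equation}
Let $\psi$ be the cdf of
\[
\eta\,\mathcal U[0,1]+\frac{1-\eta}{2}\sum_{i=1}^2\mathcal U[p_i-\eta,p_i+\eta].
\]
Let $\Psi(\rho)$ be the distribution with cdf $\psi\circ F_{\rho A}$. The map $\Psi$ is weakly continuous and takes values in $\cP$.

Choose $L_0$ with $J_1\cup J_2\subset[-L_0,L_0]$. By weak continuity, we can then choose $L_{j+1}\ge L_j$ recursively so that $A(y,[-L_{j+1},L_{j+1}]^c)\le\eta2^{-j}$ whenever $|y|\le L_j$. Let $\mathcal C$ be the set of distributions $\rho$ such that
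\[
\rho(J_i)\ge\frac{1-\eta}{2}\quad(i=1,2),\qquad\rho([-L_j,L_j]^c)\le\eta2^{-j}\quad(j\ge0).
\]
This set is nonempty, convex and weakly compact.

By \eqref{e:trap} and \eqref{e:conv}, for small $\eta$ and all $\rho\in\mathcal C$, the interval $F_{\rho A}(J_i)$ contains $[p_i-\eta,p_i+\eta]$. So $\Psi(\rho)$ gives mass at least $(1-\eta)/2$ to each $J_i$, and equals $\eta\,\rho A$ outside $J_1\cup J_2$. Its mass outside $[-L_0,L_0]$ is at most $\eta$. Its mass outside $[-L_{j+1},L_{j+1}]$ is at most $2\eta^22^{-j}\le\eta2^{-j-1}$. Hence $\Psi(\mathcal C)\subset\mathcal C$.

By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. There is thus $\rho\in\mathcal C\cap\cP$ with $F_\rho=\psi\circ F_{\rho A}$.

\medskip\noindent
\emph{Step 3: conclusion.} Fix $\gamma\in\cP$, and let $\mu$ have cdf $\psi\circ F_\gamma$. Put $g=F_\gamma^{-1}\circ F_{\rho A}$ and $\widetilde A=g^{-1}Ag$, which is a product of two rescalings of $K$. Then $\rho g=\mu$ and $\mu\widetilde A=\gamma$. Let $\alpha$ be $\mu$ conditioned to lie below its median. The corresponding half of $\rho$ tends to the point mass at $y_1$, so \eqref{e:conv} gives $\|\alpha\widetilde A-\gamma\|_\infty\to D(f)$ as $\eta\to0$.

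The distributions $\mu$, $\alpha$ and $\gamma$ do not depend on which of the two functions $f$ is used. For small $\eta$, the two resulting trends therefore agree at $\mu$ and differ at $\alpha$. \qed

\subsection{Theorem \ref{t:both}}

If $\cK\subset\cH$, Assumption \ref{a:trend} holds with the trend $K_1^{-1}K_2\in\cH$, and Theorem \ref{t:main}-(i) applies.

Conversely, suppose that the risk tends to zero. Taking $K_1$ to be the identity, Theorem \ref{t:main} shows that $\cK$ lies in one of the four families. Suppose that it contains a floor $K$ other than the identity, so that $F_Z(z_0)<1$ for some $z_0\in\cY$. Take $\mu\in\cP$, and $\kappa,\chi_1,\chi_2$ as in Lemma \ref{l:dgp}. Let $\sigma$ be a signed measure on $(0,z_0]$ with $|\sigma|\le\kappa\mu$, zero mass and a nonzero first moment.

Compare the DGPs $P(x,v)=\mu$ and $P(x,v)=\mu+\chi_1(x)\chi_2(v)\sigma$. In both, let $K_2$ be the identity and $K_1$ the product of $m$ copies of $K$. They satisfy Assumption \ref{a:reg} and have the same period-2 data. Their values of $\Delta$ differ by $|\int y\,\sigma(dy)|$, which does not depend on $m$. When one of the $m$ floors exceeds $z_0$, a starting point below $z_0$ is forgotten, so $\|\sigma K_1\|\le F_Z(z_0)^m\|\sigma\|\to0$. By the two-point bound, the risk is bounded away from zero, a contradiction.

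Ceilings are symmetric, and for a redraw $\sigma K=0$. Hence $\cK\subset\cH$. \qed

\subsection{Theorem \ref{t:one}}

The argument is the one showing that scores determine strengths in paired comparison models, a fact that goes back to Zermelo (1929). Suppose that the trends associated with $h$ and $\widetilde h$ agree at $\mu$, and let
\[
e(z,y)=\Lambda(h(z)-h(y))-\Lambda(\widetilde h(z)-\widetilde h(y)).
\]
Then $\int e(z,y)\mu(dy)=0$ for all $z$, and $e(z,y)=-e(y,z)$ by the symmetry of $\Lambda$. If $h-\widetilde h$ is not constant, there is $t$ such that $S=\{h-\widetilde h>t\}$ satisfies $0<\mu(S)<1$. The integral of $e$ over $S\times S$ is zero, and $e>0$ on $S\times S^c$. Thus
\[
0=\int_S\int e(z,y)\,\mu(dy)\,\mu(dz)=\int_S\int_{S^c}e(z,y)\,\mu(dy)\,\mu(dz)>0,
\]
a contradiction. So $h-\widetilde h$ is constant, and the two trends coincide. \qed

\end{document}
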